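\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{The Exact Price of Locality:\\
Mean Anchoring Is Minimax Optimal among Linear Tree Routers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
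A tree router can send each token of a mixture-of-experts layer to one of $P$
devices with only $\log_2P$ linear tests. We determine how much quality this
costs in the worst case, with quality measured by squared quantization error.
Suppose the devices together hold $P^\alpha$ times as many experts as a flat
router. Up to a vanishing additive term, the best possible ratio between the two
errors is $A(\alpha)=s^{-2}$, where $s$ solves
$\E H(\Phi(\xi\sqrt{1-s^2}/s))=\alpha$. Here $H$ is binary entropy and $\xi$ is a
standard normal variable with distribution function $\Phi$. The mean-anchored
router of BRANCH-MoE achieves this ratio for every bounded input distribution, in
every dimension, with untrained Gaussian directions. No linear tree has a smaller
worst-case ratio, however it is trained. The main ingredient is a load-balance
theorem for mean anchoring that needs no log-concavity: at a fixed gate
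temperature, a capacity factor independent of the depth, the dimension and the
input distribution accommodates all but any prescribed fraction of the traffic.
\end{abstract}

\section{Introduction}

A mixture-of-experts (MoE) layer spreads its experts over many devices, and a
flat router scores all of them for each token \citep{shazeer}. Large systems limit
the number of machines a token may visit \citep{deepseek}. BRANCH-MoE
\citep{branch} builds locality into the router. It arranges the experts in a
binary tree, assigns subtrees to devices, and centers each split on the mean of
the traffic that reaches it. Its experiments suggest that quality, balanced load
and locality can be had together. We ask whether this is true for arbitrary
inputs, and at what price.

\medskip
\noindent\textbf{Limitations of the existing theory.}
First, the balance guarantee of \citet{branch} assumes log-concave inputs, which
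excludes clustered data and finite batches. It also loses a constant factor at
each level, giving leaf mass at least $(2\mathrm e)^{-D}$ at depth $D$. Second,
their locality theorem shows that confident upper-level decisions keep a token on
one device, but not that this device holds a suitable expert. Third, the analysis
does not say whether another choice of splits would do better than mean anchoring.

The answer is governed by one function. Let $H$ be binary entropy in bits, and let
$\xi$ be standard normal with distribution function $\Phi$. Define
\begin{equation}\label{eq:A}
 k_s:=\frac{\sqrt{1-s^2}}{s},\qquad
 \hh(s):=\E\,H\bigl(\Phi(k_s\xi)\bigr),\qquad
 A(\alpha):=\bigl(\hh^{-1}(\alpha)\bigr)^{-2}.
\end{equation}
The map $\hh$ is an increasing bijection of $(0,1]$, so $A$ decreases from
$\infty$ to $1$.

\medskip
\noindent\textbf{Our contributions.}
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=2pt]
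\item \textbf{Balance} (Theorem~\ref{thm:balance}). With Gaussian directions, the
normalized device loads of a mean-anchored tree have a bounded moment of order
greater than one, uniformly in depth and dimension. The input law only needs a
finite mean.
\item \textbf{Quality} (Theorem~\ref{thm:upper}). With $P$ devices and
replication factor $P^\alpha$, the same tree has error at most $A(\alpha)$ times
the flat optimum, plus a term that vanishes as $P$ grows and the gates sharpen.
\item \textbf{Optimality} (Theorem~\ref{thm:lower}). The constant $A(\alpha)$
cannot be lowered by any tree of linear tests, even one that is fitted to the
input law and ignores balance.
\end{enumerate}

\section{Background and Related Work}

Our reference is the flat router with scores $2\ip{c}{x}-|c|^2$, one for each
point $c$ of a set $\mathcal C$. It sends $x$ to its nearest point. With $E$
experts, its least error is the $E$-means cost
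\[
 \OPT_E(\mu):=\min_{|\mathcal C|\le E}\E_{X\sim\mu}\dist(X,\mathcal C)^2 .
\]

Tree-structured gating goes back to \citet{jordan}. The quality cost of
restricting tokens to a few expert groups has been measured empirically, for
example by \citet{terrace}. For quantization, random projection trees have error
rates that depend on an intrinsic dimension of the data \citep{dasgupta,dhesi}.
\citet{makarychev} compare trees with $\OPT_E$ directly. They obtain ratio
$O(\delta^{-1}\log^2E\log\log E)$ with $(1+\delta)E$ leaves and axis-parallel
cuts, and a nearly matching lower bound for such cuts. They do not constrain depth
or load. \citet{khanna} study the computational problem of learning partition
trees for nearest-neighbor search.

The closest earlier result is due to \citet{panigrahy}. He identifies the
conditional entropy of a hash value as the cost of one-probe nearest-neighbor
search, and stores each point in the buckets that its queries are likely to reach.
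For hyperplane hashing of \emph{random Gaussian} data this entropy is $\hh$, up to
parametrization. For approximation factor $c\to\infty$ he obtains the exponent
$1.47/c$ on such data and the weaker $2.06/c$ on arbitrary data. We use his
storage idea. What we add is that mean anchoring attains the Gaussian value on
every distribution, and that no data-dependent linear tree improves on it.
Reducing worst-case data to random data by recentering is the theme of
data-dependent hashing \citep{ar,alrw}. Those data structures evaluate many inner
products per level and so lie outside our lower bound. Keeping fallback points
along the search path resembles the pivots of \citet{forest}.

Our lower bound uses the stochastic proof of Gaussian noise stability by
\citet{eldan} and the soft-covering method of \citet{han}. The information bound
for a single cut of an unconditioned Gaussian, at fixed mean, is due to
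\citet{kow}.

\section{Architecture: Anchored Trees over Devices}

We consider a complete binary tree of depth $D$ whose $P=2^D$ leaves are devices.
Table~\ref{tab:notation} collects the notation.

\begin{table}[h]
\centering\small
\caption{Notation.}\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$\mu$ & Law of a token $X\in\R^n$\\
$V(\mu)=\E|X-\E X|$ & Mean absolute deviation\\
$E$ & Number of experts of the flat router\\
$D,\ P=2^D,\ S$ & Depth, number of devices, experts per device\\
$R=PS/E,\ \alpha=\log R/\log P$ & Replication factor and its exponent\\
$g_v,\ \tau$ & Direction at node $v$, gate temperature\\
$q_v,\ \mu_v,\ a_v$ & Arrival mass, arrival law and its mean at $v$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Phase 1: choosing a device}

Given the directions, let $q_v$ be the probability that $X$ reaches node $v$, let
$\mu_v$ be its law on that event, and let $a_v$ be the mean of $\mu_v$. A token
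$x$ at $v$ takes the branch
\begin{equation}\label{eq:gate}
 b=\sgn\bigl(\ip{g_v}{x-a_v}+\tau L\bigr)\in\{-1,+1\},
\end{equation}
where $L$ is a fresh standard logistic variable and $\sgn0:=1$. For $\tau>0$ the
probability of $b=1$ is the sigmoid of $\ip{g_v}{x-a_v}/\tau$. This is the
BRANCH-MoE cascade with linear node maps $g_v/\tau$ and population anchors. We
dispatch along the sampled path, so the soft mass $q_\ell$ of a leaf is also its
load. Hard routing, $\tau=0$, is allowed; if $q_v=0$ we put $a_v=0$ and omit $v$
from all sums. The \emph{Gaussian anchored tree} has independent directions
$g_v\sim N(0,I_n)$.

A \emph{linear tree} is any depth-$D$ tree whose nodes branch on the signs of
arbitrary affine functions, or a random mixture of such trees drawn independently
of the token. Fixing the logistic variables shows that every tree with sigmoid
gates on affine scores and sampled paths is a linear tree.

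\subsection{Phase 2: expert execution}

Each device stores $S$ experts, represented by prototype vectors, and serves a
token with the nearest one. Routing inside a device is thus unrestricted. With the
best prototypes, the error of the tree is
\[
 \Err_S(\mu):=\sum_{\ell}q_\ell\OPT_S(\mu_\ell).
\]
If each expert outputs the value of a $1$-Lipschitz target at its prototype, then
$\Err_S$ bounds the squared loss, with equality for the identity target. The case
$S=1$ is a pure tree with one expert per leaf.

\section{Theoretical Analysis}

We treat balance, then quality, then the lower bound. In the first two,
expectations are over the directions. All proofs are in Appendix~\ref{app}.

\subsection{Load balance for arbitrary inputs}

\begin{theorem}[Depth-independent balance]\label{thm:balance}
There is a universal $\beta\in(0,1)$ such that, for every $\mu$ with a finite
mean, every $D$ and every $\tau\ge0$, the Gaussian anchored tree satisfies
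\[
 \E\sum_\ell q_\ell\,(Pq_\ell)^\beta\sqrt{V(\mu_\ell)+2\tau}
 \ \le\ 4\sqrt{V(\mu)+2\tau}.
\]
In particular, if $\mu$ is supported in the unit ball and $0<\tau\le1$, then for
every capacity factor $T\ge1$,
\begin{equation}\label{eq:overflow}
 \E\sum_\ell q_\ell\one\{q_\ell>T/P\}\le5\,\tau^{-1/2}\,T^{-\beta}.
\end{equation}
\end{theorem}

\paragraph{Interpretation.}
A single cut through the mean can be arbitrarily uneven. On average, however, an
uneven cut lowers a potential comparable to the square root of the spread of the
arriving tokens. The total imbalance is therefore limited by the total
compression, whatever the depth. The theorem applies to the empirical law of a
batch, and so covers the live anchors used in training.

\subsection{Quality under single-device dispatch}

\begin{theorem}[Achievability]\label{thm:upper}
For every $\eta\in(0,1)$ there are $C,c>0$, depending only on $\eta$, with the
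following property. Let $\mu$ be supported in the unit ball of $\R^n$, let
$\tau\ge0$, and suppose $R=PS/E=P^\alpha$ with $0<\alpha\le1$. Then the Gaussian
anchored tree satisfies
\[
 \E\Err_S(\mu)\le(1+\eta)A(\alpha)\bigl(\OPT_E(\mu)+C\tau^2\bigr)+CD^3R^{-c}.
\]
\end{theorem}

The tree does not depend on $E$, on $S$, or on the flat solution. In the proof, a
token that stays far from the anchors has a path that is predictable from its flat
expert, so few copies of that expert suffice. A token that comes close to an
anchor is served by one fallback prototype per device. Both arguments can fail,
but only on a small fraction of the devices, and Theorem~\ref{thm:balance} shows
that those devices carry little error.

\subsection{A matching bound for trained routers}

\begin{theorem}[Strong converse]\label{thm:lower}
Let $\alpha,s,\varepsilon\in(0,1)$ with $\hh(s)>\alpha$. Let $D$ be sufficiently
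large in terms of these three numbers, and let $S,E$ satisfy $PS/E\le P^\alpha$.
In dimension $n=\lceil D\log_2(PS)\rceil$ there are points $c_1,\dots,c_E$ and a
random pair $(X,J)$ with $|X|\le1$ and $|X-c_J|\le s$ such that, for every linear
tree of depth $D$:
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item however $S$ indices are assigned to each leaf, the leaf of $X$ holds $J$
with probability at most $\varepsilon$;
\item however $S$ prototypes are assigned to each leaf, the leaf of $X$ holds a
prototype $y$ with $|X-y|^2\le1-\varepsilon$ with probability at most
$\varepsilon$.
\end{enumerate}
Thus the law $\mu$ of $X$ has $\OPT_E(\mu)\le s^2$ and
$\Err_S(\mu)\ge(1-\varepsilon)^2$.
\end{theorem}

\paragraph{Implication for BRANCH-MoE.}
When the margin condition in the locality theorem of \citet{branch} holds at depth
$D$, all top-$K$ experts lie below the greedy prefix. With linear node maps, that
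prefix is computed by a linear tree. On the input above, at most an
$\varepsilon$ fraction of tokens can therefore both meet the condition and reach
their own expert. Part (a) does not depend on what the experts compute. By a union
bound, sampling $K$ paths raises the success probability to at most
$K\varepsilon$.

\subsection{The price of locality}

\begin{corollary}[Exact trade-off]\label{cor:main}
Fix $\alpha\in(0,1)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item For every $\varepsilon\in(0,1)$ there are $\tau>0$, $T$ and $P_0$, depending
only on $\alpha$ and $\varepsilon$, such that the following holds whenever
$P\ge P_0$ and $R\ge P^\alpha$. For every $\mu$ on the unit ball, the Gaussian
anchored tree has
\[
 \E\Err_S(\mu)\le A(\alpha)\OPT_E(\mu)+\varepsilon,
 \qquad
 \E\sum_\ell q_\ell\one\{q_\ell>T/P\}\le\varepsilon .
\]
\item For every $A'\in(0,A(\alpha))$ there is $\varepsilon>0$ such that, whenever
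$P$ is large and $R\le P^{\alpha+\varepsilon}$, some $\mu$ on a unit ball has
$\Err_S(\mu)>A'\OPT_E(\mu)+\varepsilon$ for every linear tree.
\end{enumerate}
\end{corollary}

\paragraph{Interpretation.}
By Lemma~\ref{lem:h},
\[
 A(\alpha)\sim h_0^2/\alpha^2\quad(\alpha\to0),\qquad
 A(\alpha)-1\sim(\pi\ln2)(1-\alpha)\quad(\alpha\to1),
\]
where $h_0=(2\pi)^{-1/2}\int H(\Phi(z))\,dz\approx1.04$. A bounded ratio thus
requires replication polynomial in the number of devices, and any polynomial
suffices. For a pure tree, let first $E\to\infty$ and then $\delta\to0$. Depth
$(1+\delta)\log_2E$ gives ratio $(h_0^2+o(1))/\delta^2$. For ratio $1+\delta$,
depth $(\pi+o(1))\delta^{-1}\ln E$ is necessary and sufficient.

\medskip
\noindent\textbf{Conclusion and limitations.}
Among linear trees, mean anchoring attains the best worst-case trade-off between
quality and replication, and it does so at a constant capacity factor. The results
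are asymptotic in $P$. The lower-order constants are poor (our proof gives
$\beta=10^{-6}$), so they make no numerical prediction for small trees. The upper
bounds concern Gaussian directions, exact anchors and sampled or hard paths; they
do not show that training preserves balance. Theorem~\ref{thm:balance} controls
overload and gives no lower bound on the load of each device. The ratio
$A(\alpha)$ refers to prototype experts, and the converse does not cover nonlinear
node maps.

\begin{thebibliography}{99}\small
\bibitem[Andoni and Razenshteyn(2015)]{ar}
A.~Andoni and I.~Razenshteyn. Optimal data-dependent hashing for approximate near
neighbors. \emph{STOC}, 2015.
\bibitem[Andoni et~al.(2017a)]{alrw}
A.~Andoni, T.~Laarhoven, I.~Razenshteyn, and E.~Waingarten. Optimal hashing-based
time-space trade-offs for approximate near neighbors. \emph{SODA}, 2017.
\bibitem[Andoni et~al.(2017b)]{forest}
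A.~Andoni, I.~Razenshteyn, and N.~Shekel Nosatzki. LSH Forest: practical
algorithms made theoretical. \emph{SODA}, 2017.
\bibitem[Andrews and Mallows(1974)]{andrews}
D.~F. Andrews and C.~L. Mallows. Scale mixtures of normal distributions.
\emph{J. Roy. Statist. Soc. B}, 36, 1974.
\bibitem[Brascamp and Lieb(1976)]{bl}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and
Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem[Caffarelli(2000)]{caffarelli}
L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG
and related inequalities. \emph{Comm. Math. Phys.}, 214, 2000.
\bibitem[Dasgupta and Freund(2009)]{dasgupta}
S.~Dasgupta and Y.~Freund. Random projection trees for vector quantization.
\emph{IEEE Trans. Inform. Theory}, 55, 2009.
\bibitem[DeepSeek-AI(2024)]{deepseek}
DeepSeek-AI. DeepSeek-V3 technical report. arXiv:2412.19437, 2024.
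\bibitem[Dhesi and Kar(2010)]{dhesi}
A.~Dhesi and P.~Kar. Random projection trees revisited. \emph{NeurIPS}, 2010.
\bibitem[Eldan(2015)]{eldan}
R.~Eldan. A two-sided estimate for the Gaussian noise stability deficit.
\emph{Invent. Math.}, 201, 2015.
\bibitem[Fu et~al.(2026)]{branch}
G.~Fu, A.~Javanmard, M.~Bateni, and V.~Mirrokni. BRANCH-MoE: balance-aware tree
routing for large embedding models. arXiv:2610.06725, 2026.
\bibitem[Han and Verd\'u(1993)]{han}
T.~S. Han and S.~Verd\'u. Approximation theory of output statistics.
\emph{IEEE Trans. Inform. Theory}, 39, 1993.
\bibitem[Jordan and Jacobs(1994)]{jordan}
M.~I. Jordan and R.~A. Jacobs. Hierarchical mixtures of experts and the EM
algorithm. \emph{Neural Computation}, 6, 1994.
\bibitem[Khanna et~al.(2026)]{khanna}
S.~Khanna, A.~Padaki, and E.~Waingarten. Learning partition trees for nearest
neighbor search. arXiv:2607.09909, 2026.
\bibitem[Kindler et~al.(2015)]{kow}
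G.~Kindler, R.~O'Donnell, and D.~Witmer. Remarks on the most informative function
conjecture at fixed mean. arXiv:1506.03167, 2015.
\bibitem[Liptser and Shiryaev(2001)]{ls}
R.~S. Liptser and A.~N. Shiryaev. \emph{Statistics of Random Processes I}.
Springer, 2nd edition, 2001.
\bibitem[Makarychev and Shan(2022)]{makarychev}
K.~Makarychev and L.~Shan. Explainable $k$-means: don't be greedy, plant bigger
trees! \emph{STOC}, 2022.
\bibitem[Minsker(2015)]{minsker}
S.~Minsker. Geometric median and robust estimation in Banach spaces.
\emph{Bernoulli}, 21, 2015.
\bibitem[Panigrahy(2006)]{panigrahy}
R.~Panigrahy. Entropy based nearest neighbor search in high dimensions.
\emph{SODA}, 2006.
\bibitem[Schilling et~al.(2012)]{ssv}
R.~Schilling, R.~Song, and Z.~Vondra\v{c}ek. \emph{Bernstein Functions}.
De Gruyter, 2nd edition, 2012.
\bibitem[Schoenberg(1938)]{schoenberg}
I.~J. Schoenberg. Metric spaces and completely monotone functions.
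\emph{Ann. of Math.}, 39, 1938.
\bibitem[Shazeer et~al.(2017)]{shazeer}
N.~Shazeer et al. Outrageously large neural networks: the sparsely-gated
mixture-of-experts layer. \emph{ICLR}, 2017.
\bibitem[Xue et~al.(2026)]{terrace}
W.~Xue, B.~Wang, L.~Yuan, H.~Zhou, and Y.~Tian. TerraceMoE: a cost model for
hierarchical MoE all-to-all communication. arXiv:2608.27874, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We use the following classical facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=1pt]
\item Two centered jointly Gaussian variables with correlation $t$ have signs
whose product has mean $\frac2\pi\arcsin t$ (Sheppard's formula).
\item A standard logistic variable has the law of $\lambda\xi$, where $\lambda>0$
is independent of $\xi\sim N(0,1)$ \citep{andrews}.
\item The reciprocal of a nonzero Stieltjes function is a Bernstein function
\citep[Theorem~7.3]{ssv}. If $B$ is a Bernstein function, there is a map $\chi$
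from $\R^n$ to a Hilbert space with $B(|x-y|^2)=B(0)+\|\chi(x)-\chi(y)\|^2$
\citep{schoenberg}.
\item Call a law $t$-strongly log-concave if its density is $e^{-t|x|^2/2}$ times
a log-concave function. Marginals preserve this property, for $t\ge0$. For $t>0$,
such a law satisfies $\Var u\le t^{-1}\E|\nabla u|^2$ \citep{bl}. In dimension
one, it is the image of $N(0,1)$ under a nondecreasing $t^{-1/2}$-Lipschitz map
\citep{caffarelli}.
\end{enumerate}

\subsection{Load balance}

With $\lambda$ as in (F2), define the softened distance
\[
 f(r):=\bigl(\E(r^2+\tau^2\lambda^2)^{-1/2}\bigr)^{-1},
 \qquad\text{so that $f(r)=r$ if $\tau=0$.}
\]

\begin{lemma}\label{lem:f}
We have $\max(r,\tau)\le f(r)\le r+2\tau$, and
$f(r)^2\,\E(r^2+\tau^2\lambda^2)^{-1}\le3$ whenever $r+\tau>0$. Moreover,
$f(|x-y|)=f(0)+\|\chi(x)-\chi(y)\|^2$ for a Hilbert-valued map $\chi$.
\end{lemma}

\begin{proof}
The logistic variance is $\E\lambda^2=\pi^2/3\le4$. The logistic density is
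$\frac14-\frac{z^2}{16}+O(z^4)$. Comparing the $z^2$ terms in (F2), by monotone
convergence, gives $\E\lambda^{-3}=\sqrt{2\pi}/8$. Hence
$\E\lambda^{-2}\le\frac12$ and $\E\lambda^{-1}\le1$. This gives $f\ge\tau$, and
$f(r)\ge r$ is clear. Jensen's inequality gives $f(r)^2\le r^2+4\tau^2$. Together
with $\E(r^2+\tau^2\lambda^2)^{-1}\le\min(r^{-2},\frac12\tau^{-2})$, this proves
the remaining inequalities. Finally,
$(y+c)^{-1/2}=\frac1\pi\int_c^\infty(y+t)^{-1}(t-c)^{-1/2}dt$ for $c\ge0$. So
$y\mapsto1/f(\sqrt y)$ is a Stieltjes function, and (F3) applies.
\end{proof}

Consider one node, with arrival law $\mu$, mean $a$, direction $g$ and branch $b$
given by \eqref{eq:gate}. In the next two lemmas, $\E_g$ averages over $g$ and
$\E$ averages over everything else. Let $p_\pm=\Pp(b=\pm1)$, let $\mu_\pm$ be the
arrival laws of the children, and let $\bar b=p_+-p_-$. For a scalar or
Hilbert-valued $u(X)$ with mean $\bar u$ and conditional means $u_\pm$, put
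$\Delta u:=\Cov(u,b)=2p_+p_-(u_+-u_-)$. Then
\begin{equation}\label{eq:Delta}
 |\Delta u|=\sum_\pm p_\pm|u_\pm-\bar u|
 \le\Bigl(\sum_\pm p_\pm|u_\pm-y|^2\Bigr)^{1/2}\quad\text{for every }y.
\end{equation}

The first lemma says that the weight $f(|X-a|)$ is split evenly unless the anchor
moves.

\begin{lemma}\label{lem:split}
$\E_g\bigl(\E[f(|X-a|)\,b]\bigr)^2\le9\,\E_g|\Delta X|^2$.
\end{lemma}

\begin{proof}
Write $Y=X-a$, $f=f(|Y|)$ and $N=(|Y|^2+\tau^2\lambda^2)^{1/2}$. Let primes denote
an independent copy, and put $t=\ip Y{Y'}/(NN')$. If $\tau=0$, terms with $Y=0$ or
$Y'=0$ are read as zero. By (F1) and (F2),
\[
 \E_g(\E[fb])^2=\tfrac2\pi\E[ff'\arcsin t],\qquad
 \E_g|\Delta X|^2=\tfrac2\pi\E[\ip Y{Y'}\arcsin t].
\]
Since $\E[N^{-1}\mid Y]=1/f$, we have $\E[ff't]=|\E Y|^2=0$. This is where mean
anchoring enters. Now $\arcsin t\le t+t^2$ on $[-1,1]$, and
$\E[N^{-2}\mid Y]\le3/f^2$ by Lemma~\ref{lem:f}. Therefore
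\[
 \E[ff'\arcsin t]\le\E[ff't^2]\le9\,\E\frac{\ip Y{Y'}^2}{ff'}
 =9\,\E[\ip Y{Y'}t]\le9\,\E[\ip Y{Y'}\arcsin t].\qedhere
\]
\end{proof}

For $z\in\R^n$ let $F=\E f(|X-z|)$ and $w=\E X-z$, so that $|w|\le F$. Define
\[
 U_1=F,\qquad U_2=2F-|w|^2/F,\qquad U_3=\E f(|X-X'|),
\]
with $0/0:=0$, and define the potential
\[
 \Psi_z(\mu)=\sum_{i=1}^3\sqrt{U_i},\qquad \Psi(\mu)=\min_z\Psi_z(\mu).
\]
The minimum exists because $\Psi_z$ is continuous and coercive in $z$.

\begin{lemma}\label{lem:potential}
We have $\sqrt{V(\mu)+2\tau}\le\Psi(\mu)\le4\sqrt{V(\mu)+2\tau}$. For
$\beta=10^{-6}$,
\[
 \E_g\sum_\pm p_\pm(2p_\pm)^\beta\,\Psi(\mu_\pm)\le\Psi(\mu).
\]
\end{lemma}

\begin{proof}
If $V+2\tau=0$, all these quantities vanish. Otherwise rescale $X$ and $\tau$
together so that $V+2\tau=1$. By Lemma~\ref{lem:f},
\[
 \tfrac13\le\max(V,\tau)\le\E f(|X-a|)\le1,\qquad U_3\ge\max(V,\tau)\ge\tfrac13.
\]
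For every $z$ we have $U_3=f(0)+2\E\|\chi(X)-\E\chi(X)\|^2\le2F$ and
$F\le U_2\le2F$. Hence $\Psi\ge2\sqrt{1/6}+\sqrt{1/3}\ge1$ and
$\Psi\le\Psi_a\le1+2\sqrt2\le4$.

Fix a minimizing $z$, which does not depend on $g$. Comparison with $z=a$ gives
$2\sqrt F\le1+\sqrt2$. So $F\le2$, and each $U_i\le4$. Subscripts $\pm$ denote
values for $\mu_\pm$ at this same $z$, and $\bar U_i=\sum p_\pm U_{i,\pm}$. Direct
expansion gives $\bar U_1=U_1$ and
\[
 U_2-\bar U_2=\sum_\pm p_\pm F_\pm\Bigl|\frac{w_\pm}{F_\pm}-\frac wF\Bigr|^2,
 \qquad
 U_3-\bar U_3=2\sum_\pm p_\pm\|\chi_\pm-\bar\chi\|^2 .
\]
Let $\bar\Psi=\sum p_\pm\Psi_z(\mu_\pm)$ and $\Gamma=\Psi(\mu)-\bar\Psi$. In the
identity
\begin{equation}\label{eq:gap}
 2\sqrt{U_i}\Bigl(\sqrt{U_i}-\sum_\pm p_\pm\sqrt{U_{i,\pm}}\Bigr)
 =\sum_\pm p_\pm\bigl(\sqrt{U_{i,\pm}}-\sqrt{U_i}\bigr)^2+(U_i-\bar U_i),
\end{equation}
both terms on the right are nonnegative. So $\Gamma\ge0$, and each of the two
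terms is at most $4\Gamma$. We use this once for each $i$.

For $i=1$, Cauchy--Schwarz gives
\[
 |\Delta f(|X-z|)|=\sum p_\pm|F_\pm-F|\le\sqrt{4\Gamma}\sqrt{4F}\le6\sqrt\Gamma .
\]
For $i=2$, using $|w|\le F$,
\[
 |\Delta X|\le\sum p_\pm F_\pm\Bigl|\frac{w_\pm}{F_\pm}-\frac wF\Bigr|
 +\sum p_\pm|F_\pm-F|\le\sqrt{4\Gamma F}+6\sqrt\Gamma\le9\sqrt\Gamma .
\]
For $i=3$, we get $\|\Delta\chi\|\le\sqrt{2\Gamma}$. The difference
$f(|x-a|)-f(|x-z|)$ equals $2\ip{\chi(x)}{\chi(z)-\chi(a)}$ plus a constant, and
$\|\chi(z)-\chi(a)\|^2\le|w|+2\tau\le3$. Hence
\[
 |\Delta f(|X-a|)|\le6\sqrt\Gamma+2\sqrt{6\Gamma}\le11\sqrt\Gamma .
\]

Now $\bar b\,\E f(|X-a|)=\E[f(|X-a|)b]-\Delta f(|X-a|)$. Lemma~\ref{lem:split}
and the last two bounds give
\begin{equation}\label{eq:imbalance}
 \E_g\bar b^2\le9\cdot2\,(9\cdot81+121)\,\E_g\Gamma=15300\,\E_g\Gamma .
\end{equation}
By concavity, $(2p_\pm)^\beta=(1\pm\bar b)^\beta\le1\pm\beta\bar b$. By
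\eqref{eq:Delta} and \eqref{eq:gap}, the covariance of $b$ and $\Psi_z(\mu_b)$ is
at most $6\sqrt\Gamma$ in absolute value. Since
$\Psi(\mu_\pm)\le\Psi_z(\mu_\pm)$,
\[
 \sum_\pm p_\pm(2p_\pm)^\beta\Psi(\mu_\pm)
 \le\bar\Psi+\beta\bigl(\bar b^2\bar\Psi+6|\bar b|\sqrt\Gamma\bigr)
 \le\Psi(\mu)-\Gamma+\beta(7\bar b^2+3\Gamma).
\]
Take $\E_g$ and apply \eqref{eq:imbalance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
The pair $(q_v,\mu_v)$ depends only on the directions above $v$. By
Lemma~\ref{lem:potential}, the expectation of
$\sum_vq_v(2^dq_v)^\beta\Psi(\mu_v)$, summed over the nodes at depth $d$, is
nonincreasing in $d$. The two-sided bound on $\Psi$ gives the first claim. On the
unit ball $V\le1$, so
$\E\sum q_\ell(Pq_\ell)^\beta\le4\sqrt{3/(2\tau)}\le5\tau^{-1/2}$. This implies
\eqref{eq:overflow}.
\end{proof}

\subsection{Achievability}

\begin{lemma}\label{lem:h}
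(a) The function $\hh$ is a continuous increasing bijection of $(0,1]$. It
satisfies $\hh(s)\sim h_0s$ as $s\to0$, and $1-\hh(s)\sim k_s^2/(\pi\ln2)$ as
$s\to1$. In particular, $\alpha^2A(\alpha)$ extends to a positive continuous
function on $[0,1]$.

(b) For every $\eta>0$ there are $\kappa,\theta\in(0,\frac12]$ such that
$\psi(z):=\Pp(\xi+\kappa L\le z)$ satisfies
\[
 \E\bigl[\psi(k_s\xi)^{1-\theta}+\psi(-k_s\xi)^{1-\theta}\bigr]
 \le2^{\theta(1+\eta)\hh(s)}\qquad\text{for all }s\in(0,1].
\]
\end{lemma}

\begin{proof}
The function $H\circ\Phi$ is even, integrable and strictly decreasing in $|z|$,
and it equals $1-z^2/(\pi\ln2)+O(z^4)$. Part (a) follows by dominated
convergence. In particular, $\hh(s)/s$ is bounded below.

For (b), every function $u\ge0$ satisfies
$\E u(k_s\xi)\le2s\max(\|u\|_1,\|u\|_\infty)$; use the supremum for $s\ge\frac12$
and the Gaussian density otherwise. As $\kappa\to0$, $H\circ\psi\to H\circ\Phi$
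uniformly. The convergence also holds in $L^1$, because $\psi$ has exponential
tails uniformly in $\kappa$. So we can fix $\kappa$ with
$\E H(\psi(k_s\xi))\le(1+\eta/2)\hh(s)$ for all $s$. Next, for $y\in(0,1]$ and
$\theta\le\frac12$,
\[
 y^{1-\theta}\le y+\theta y\ln(1/y)+\theta^2\sqrt y\,\ln^2y .
\]
The function $\sqrt\psi\,\ln^2\psi$ is bounded and integrable. Hence the left side
in (b) is at most $1+\theta(1+\eta/2)\hh(s)\ln2+O(\theta^2s)$, and a small
$\theta$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $r=\log_2R=\alpha D$. We may assume $\eta\le\frac1{10}$. Since $\Err_S\le1$,
we may also assume $\tau\le1$ and $r\ge1/\eta$, by enlarging $C$. Take
$\kappa,\theta,\psi$ from Lemma~\ref{lem:h}, and set
\[
 s=\hh^{-1}\bigl((1-5\eta)\alpha\bigr),\qquad
 m=\lceil\eta r\rceil\le2\eta r,\qquad D_1=D-m,\qquad \zeta=\eta^4/8 .
\]
Let $I=\{D_1,\dots,D-1\}$, and let $\mathcal G$ be the set of numbers
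$2^{-D}(1+\eta)^j\le3$ with $j=0,1,\dots$. Fix an optimal flat solution
$\mathcal C$ in the unit ball. For a leaf $\ell$, write $g_t,a_t,b_t$ for the
direction, anchor and branch at depth $t$ of its path.

\medskip\noindent
\emph{Step 1: placing the experts.}
For $c\in\mathcal C$ let $\xi_t(c)=\ip{g_t}{c-a_t}/|c-a_t|$, or $0$ if $c=a_t$.
Define
\[
 Q_c(\ell)=2^{-m}\prod_{t<D_1}\psi\bigl(k_sb_t\xi_t(c)\bigr),\qquad
 \mathcal L(\ell)=\{c\in\mathcal C:Q_c(\ell)\ge2^{-(1-\eta)r}\}.
\]
Because $\psi(z)+\psi(-z)=1$, each $Q_c$ is a probability distribution on the
leaves. Thus $\sum_\ell|\mathcal L(\ell)|\le E2^{(1-\eta)r}=PS2^{-\eta r}$. Call
$\ell$ \emph{crowded} if $|\mathcal L(\ell)|\ge S$. At most a $2^{-\eta r}$
fraction of the leaves are crowded.

For $0\le i<j\le D$ and $\rho\in\mathcal G$, define
\[
 Z_{i,j,\rho}(\ell)=\sum_{t\in I,\ i<t<j}
 \one\{|a_i-a_t|\ge\eta\rho\}\;b_t\sgn\ip{g_t}{a_i-a_t}.
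\]
Call $\ell$ \emph{predictable} if one of these sums is at least $\zeta m$. Fix the
directions and choose a leaf uniformly. Then the $b_t$ are independent fair signs,
and the coefficient of $b_t$ depends only on earlier signs. By the
Azuma--Hoeffding inequality, the fraction of predictable leaves is at most
\[
 \varepsilon_0:=D^2|\mathcal G|e^{-\zeta^2m/2},
 \qquad\text{where }|\mathcal G|=O(D/\eta).
\]

Call a leaf \emph{exceptional} if it is crowded or predictable. For every choice
of directions, these form a fraction at most
$\varepsilon_1:=\min(1,2^{-\eta r}+\varepsilon_0)$ of the leaves. An exceptional
leaf stores the mean of $\mu_\ell$. Every other leaf stores $\mathcal L(\ell)$ and
a minimizer $y_\ell$ of $y\mapsto\sum_{t\in I}|y-a_t|$. Each leaf stores at most
$S$ points, all in the unit ball.

\medskip\noindent
\emph{Step 2: exceptional leaves.}
The mean squared error in such a leaf is at most $1$. It is also at most
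$2V(\mu_\ell)\le2\sqrt{V(\mu_\ell)}$. The exceptional leaves with
$Pq_\ell\le\varepsilon_1^{-1/2}$ have total mass at most $\sqrt{\varepsilon_1}$.
For the others, $1\le\varepsilon_1^{\beta/2}(Pq_\ell)^\beta$. By
Theorem~\ref{thm:balance}, the expected contribution of all exceptional leaves is
at most
\begin{equation}\label{eq:exceptional}
 \sqrt{\varepsilon_1}+8\sqrt3\,\varepsilon_1^{\beta/2}\le15\,\varepsilon_1^{\beta/2}.
\end{equation}

\medskip\noindent
\emph{Step 3: tokens that stay far from the anchors.}
Fix $x$ in the unit ball and let $\ell$ be its random leaf. Let $\mathcal F_t$ be
generated by the directions and branches on its path before depth $t$. Then $a_t$
is $\mathcal F_t$-measurable, and $g_t$ is a standard Gaussian independent of
$\mathcal F_t$. Let $c\in\mathcal C$ be nearest to $x$, and put
\[
 \rho_x=\max(|x-c|,\tau/\kappa)/s,\qquad t_0=\inf\{t:|x-a_t|\le\rho_x\}.
\]
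Suppose $t<t_0$, so that $|x-c|<s|x-a_t|$ and $\tau<\kappa s|x-a_t|$. The
component of $x-a_t$ orthogonal to $c-a_t$ has length at most $s|x-a_t|$. The
component along $c-a_t$ is positive, and hence at least $\sqrt{1-s^2}\,|x-a_t|$.
Write $\xi_t=\xi_t(c)$. By (F2),
\[
 \Pp(b_t=\sgn\xi_t\mid\xi_t,\mathcal F_t)
 \ge\E_\lambda\Phi\Bigl(\frac{k_s|\xi_t|}{\sqrt{1+\kappa^2\lambda^2}}\Bigr)
 =\psi(k_s|\xi_t|).
\]
Since $\psi^{-\theta}$ is decreasing, Lemma~\ref{lem:h}(b) gives
$\E[\psi(k_sb_t\xi_t)^{-\theta}\mid\mathcal F_t]\le2^{\theta(1+\eta)\hh(s)}$ on
$\{t<t_0\}$. Iterating,
\[
 \E\Bigl[\one\{t_0\ge D_1\}\prod_{t<D_1}\psi(k_sb_t\xi_t)^{-\theta}\Bigr]
 \le2^{\theta(1+\eta)(1-5\eta)r}\le2^{\theta(1-4\eta)r}.
\]
If $c\notin\mathcal L(\ell)$, this product exceeds $2^{\theta(1-3\eta)r}$. So
\begin{equation}\label{eq:miss}
 \Pp\bigl(t_0\ge D_1,\ c\notin\mathcal L(\ell)\bigr)\le2^{-\theta\eta r}.
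\end{equation}

\medskip\noindent
\emph{Step 4: tokens that approach an anchor.}
We show that, outside an event of probability $\varepsilon_0$, if $t_0<D_1$ and
$\ell$ is not predictable, then
\begin{equation}\label{eq:fallback}
 |x-y_\ell|\le(1+\eta)^3\max(\rho_x,2^{-D}).
\end{equation}
This is trivial if $\rho_x\ge2$. Otherwise let $\rho$ be the least element of
$\mathcal G$ with $\rho\ge\rho_x$. Note that $\rho\ge\tau$.

Let $\bar Z_{i,j}$ be the sum of the $\mathcal F_t$-conditional means of the terms
of $Z_{i,j,\rho}$. By the Azuma--Hoeffding inequality, outside an event of
probability $\varepsilon_0$ we have $\bar Z_{i,j}\le Z_{i,j,\rho}+\zeta m$ for all
$i<j$. As $\ell$ is not predictable,
\begin{equation}\label{eq:drift}
 \bar Z_{i,j}\le2\zeta m\qquad\text{for all }i<j.
\end{equation}
Let $e$ be the unit vector along $a_i-a_t$, and suppose $\ip{x-a_t}e\ge0$. By
(F1), (F2) and $\arcsin y\ge y$ on $[0,1]$,
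\begin{equation}\label{eq:term}
 \E[b_t\sgn\ip{g_t}e\mid\mathcal F_t]
 \ge\frac2\pi\,\frac{\ip{x-a_t}e}{f(|x-a_t|)}\ge0 .
\end{equation}

Starting from $t_0$, let $t_{k+1}$ be the first $t$ with $t_k<t<D$ such that
\[
 |a_{t_k}-a_t|\ge\eta\rho\qquad\text{and}\qquad\ip{x-a_t}{a_{t_k}-a_t}<0 .
\]
If there is none, set $t_{k+1}=D$ and stop. When $t_{k+1}<D$, the law of cosines
gives $|x-a_{t_{k+1}}|^2\le|x-a_{t_k}|^2-\eta^2\rho^2$. Hence there are at most
$2\eta^{-2}$ intervals $(t_k,t_{k+1})$, and $|x-a_{t_k}|\le\rho$ whenever $t_k<D$.
By \eqref{eq:term}, all terms of $\bar Z_{t_k,t_{k+1}}$ are nonnegative.

Call $t\in I$ \emph{far} if $|x-a_t|>\rho':=(1+\eta)\rho$. A far time lies
strictly inside some interval $(t_k,t_{k+1})$. With $i=t_k$, it satisfies
$|a_i-a_t|\ge\eta\rho$ and
\[
 \ip{x-a_t}e\ge\sqrt{1-(1+\eta)^{-2}}\,|x-a_t|\ge\sqrt\eta\,|x-a_t|,
 \qquad f(|x-a_t|)\le3|x-a_t| .
\]
Its term is therefore at least $2\sqrt\eta/(3\pi)\ge\eta/2$. By \eqref{eq:drift},
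the number of far times is at most $2\eta^{-2}\cdot4\zeta m/\eta=\eta m$.

We finish with the robustness argument for geometric medians \citep{minsker}.
Suppose $d=|x-y_\ell|>\rho'$, and move $y_\ell$ toward $x$. The derivative of
$\frac1m\sum_{t\in I}|y-a_t|$ is at most $\eta-(1-\eta)\sqrt{1-\rho'^2/d^2}$, and
it must be nonnegative. Thus $d\le\rho'(1-\eta)/\sqrt{1-2\eta}\le(1+\eta)\rho'$,
which proves \eqref{eq:fallback}.

\medskip\noindent
\emph{Step 5: conclusion.}
On the failure events of Steps 3 and 4, the squared error is at most $4$.
Integrating over $x$ and using \eqref{eq:exceptional}--\eqref{eq:fallback},
\[
 \E\Err_S\le(1+\eta)^6\Bigl[A\bigl((1-5\eta)\alpha\bigr)
 \Bigl(\OPT_E+\frac{\tau^2}{\kappa^2}\Bigr)+4^{-D}\Bigr]
 +4(2^{-\theta\eta r}+\varepsilon_0)+15\varepsilon_1^{\beta/2}.
\]
The terms not involving $A$ sum to at most $CD^3R^{-c}$, with constants depending
only on $\eta$. By Lemma~\ref{lem:h}(a), the ratio
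$(1+\eta)^6A((1-5\eta)\alpha)/A(\alpha)$ tends to $1$ as $\eta\to0$, uniformly in
$\alpha$. Running the argument with a smaller $\eta$ proves the theorem.
\end{proof}

\subsection{The converse}

Fix $s\in(0,1)$ and put $\bar s=\sqrt{1-s^2}$. Let $\gamma$ be the standard
Gaussian measure on $\R^n$, let $C,Z\sim\gamma$ be independent, and let
$G=\bar sC+sZ$. We first bound the information about the center $C$ that a tree
extracts from the token $G$. We then replace $C$ by finitely many centers.

\begin{lemma}[One cut]\label{lem:cut}
Let $K$ be convex with $\gamma(K)>0$, and let $B$ be measurable. Conditional on
$G\in K$, the mutual information between $\one_B(G)$ and $C$ is at most
$1-\hh(s)$ bits.
\end{lemma}

\begin{proof}
Condition on $G\in K$ throughout, and assume $p=\Pp(G\in B)\in(0,1)$. Given $G$,
the law of $C$ is $N(\bar sG,s^2I)$. Observing $C$ is thus equivalent to observing
$Y_t=tG+W_t$ up to time $t_*=k_s^2$, where $W$ is an independent Brownian motion.
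The posterior at time $t$ has density proportional to
$\one_K(x)\exp(\ip{Y_t}x-(1+t)|x|^2/2)$. Let $M_t\in(0,1)$ be the posterior
probability of $B$. The filtering equation \citep[Chapter~8]{ls} reads
$dM_t=\ip{v_t}{d\widetilde W_t}$, where $\widetilde W$ is a Brownian motion and
$v_t$ is the posterior covariance of $\one_B(G)$ and $G$.

Let $\mathcal I=\Phi'\circ\Phi^{-1}$. By (F4), the posterior marginal along $v_t$
is the law of $T(\xi)$ for a nondecreasing $(1+t)^{-1/2}$-Lipschitz map $T$. Among
events of given probability, an upper tail has the largest covariance with this
coordinate. With $y=\Phi^{-1}(1-M_t)$, this gives
\begin{equation}\label{eq:v}
 |v_t|\le\Cov(\one\{\xi>y\},T(\xi))
 \le\frac{\Cov(\one\{\xi>y\},\xi)}{\sqrt{1+t}}
 =\frac{\mathcal I(M_t)}{\sqrt{1+t}} .
\end{equation}
The second inequality holds because $z\mapsto z/\sqrt{1+t}-T(z)$ is nondecreasing.

For comparison, let $z_r$ solve $dz_r=\frac12z_r\,dr+dW'_r$ with
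$z_0=\Phi^{-1}(m)$, where $W'$ is a scalar Brownian motion. Then
$z_r\sim N(e^{r/2}z_0,e^r-1)$, and $m_r=\Phi(z_r)$ is a martingale with
$dm_r=\mathcal I(m_r)\,dW'_r$. The bounded function $u(r,m)=\E H(m_r)$ is smooth
for $r>0$ and solves $\partial_ru=\frac12\mathcal I^2\partial_m^2u$. Since $H$ is
concave, $\partial_ru\le0$, and so $\partial_m^2u\le0$.

Put $r(t)=\ln\frac{1+t_*}{1+t}$. By It\^o's formula and \eqref{eq:v}, the drift of
$u(r(t),M_t)$ is
\[
 \tfrac12(-\partial_m^2u)\Bigl(\frac{\mathcal I(M_t)^2}{1+t}-|v_t|^2\Bigr)\ge0 .
\]
The mutual information $H(p)-\E H(M_{t_*})$ is therefore at most
\[
 H(p)-u(r(0),p)=\frac1{2\ln2}\int_0^{r(0)}\E\,\mathcal J(z_r)\,dr,
 \qquad \mathcal J(z)=\frac{\Phi'(z)^2}{\Phi(z)\Phi(-z)},
\]
where $z_0=\Phi^{-1}(p)$. The ratio
$\Phi(z)/\Phi'(z)=\int_0^\infty e^{zy-y^2/2}dy$ is log-convex, so $\mathcal J$ is
even and log-concave. By (F4), $\E\mathcal J(z_r)$ is an even log-concave function
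of $z_0$. The bound is thus largest at $p=\frac12$. There
$z_{r(0)}\sim N(0,k_s^2)$, and the bound equals $1-\hh(s)$.
\end{proof}

For a convex set $K$, let $\pi_K(c)=\Pp(\bar sc+sZ\in K)$, so that
$\E\pi_K(C)=\gamma(K)$.

\begin{lemma}[A whole path]\label{lem:path}
Let $\zeta>0$ and $\Lambda=2^{(1-\hh(s)+\zeta)D}$. Put
$\hat\pi_K=\min(\pi_K,\Lambda\gamma(K))$. The leaf cells $K$ of any deterministic
linear tree of depth $D$ satisfy
\[
 \sum_K\E\hat\pi_K(C)\ge1-\frac{17}{s\zeta^2\sqrt D}.
\]
\end{lemma}

\begin{proof}
Let $K_t$ be the cell at depth $t$ that contains $G$. Define
\[
 i_t=\ln\frac{\pi_{K_t}(C)}{\gamma(K_t)},\qquad d_t=i_{t+1}-i_t,\qquad
 \bar d_t=\E[d_t\mid K_t].
\]
Then $\bar d_t$ is the conditional mutual information, in nats, between the next
branch and $C$. By Lemma~\ref{lem:cut}, $\bar d_t\le(1-\hh(s))\ln2$. Also
$d_t=\ln M-\ln p$, where $M$ and $p$ are the conditional probabilities of the
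branch taken, given $(K_t,C)$ and given $K_t$. Since $d_t^2\le\ln^2M+\ln^2p$, we
have $\E[d_t^2\mid K_t]\le4\max_{0<y\le1}y\ln^2y\le3$.

Given $K_t=K$, the law of $C$ is proportional to $\pi_K\,d\gamma$, which is
$1$-strongly log-concave. Moreover,
$\nabla\ln\pi_K(c)=k_s\E[Z\mid\bar sc+sZ\in K]$. Conditioned on an event of
probability $y$, a standard Gaussian has a mean of squared norm at most
$2\ln(1/y)$, by Jensen's inequality for its Laplace transform. So (F4) gives
\[
 \E\Var(i_t\mid K_t)\le\frac2{s^2}\,\E\ln\frac1{\pi_{K_t}(C)}\le\frac{2D}{s^2},
\]
because the last expectation is the conditional entropy of $K_t$ given $C$.

Let $N_t=i_t-\sum_{j<t}\bar d_j$. The subtracted sum is determined by $K_t$, so
\[
 \E N_{t+1}^2-\E N_t^2=\E\Var(d_t\mid K_t)+2\,\E\Cov(i_t,d_t\mid K_t)
 \le3+2\sqrt{6D}/s .
\]
Thus $\E N_D^2\le8D^{3/2}/s$, and Chebyshev's inequality gives
\[
 \Pp(i_D>\ln\Lambda)\le\Pp(N_D>\zeta D\ln2)\le\frac{17}{s\zeta^2\sqrt D}.
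\]
Finally,
$\sum_K\E\hat\pi_K\ge\sum_K\E[\pi_K\one\{\pi_K\le\Lambda\gamma(K)\}]
=\Pp(i_D\le\ln\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By averaging, it suffices to treat deterministic trees. Surplus centers can be
left unused, so we may assume $E=\lceil SP^{1-\alpha}\rceil\le PS$. Define $\zeta$
by $\hh(s)=\alpha+2\zeta$, and take $\Lambda$ from Lemma~\ref{lem:path}. Then
$\Lambda\le P$ and $E/\Lambda\ge S2^{\zeta D}$. Below, $o(1)$ refers to
$D\to\infty$, uniformly in $S$, the tree and the assignments. Draw
$C_1,\dots,C_E\sim\gamma$ independently.

\medskip\noindent
\emph{Step 1: one sample serves all trees.}
Let $\omega=16^{-D}$. Consider the halfspaces $\{\ip ux\ge t\}$ with $u$ in an
$(\omega/n)$-net of the unit sphere and $t\in\omega\mathbb Z\cap[-2n,2n]$. Let
$\mathcal N$ consist of the empty set and all intersections of at most $D$ of them
with the ball of radius $n$. Since $D^2\le n\le3D^2\sqrt S$,
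\[
 \ln|\mathcal N|=O\bigl(Dn(D+\ln n)\bigr)=O(D^5S).
\]

For large $D$, each leaf cell $K$ contains some $K'\in\mathcal N$ with
$\gamma(K\setminus K')\le8^{-D}$. Indeed, consider a constraint of $K$ whose
boundary meets the ball. Round its unit normal to the net, and raise its threshold
by an amount in $[2\omega,3\omega]$. Inside the ball this only removes points, all
in a slab of width $4\omega$. Any other constraint can be dropped, or else we take
$K'=\emptyset$. The complement of the ball has measure at most $e^{-n}$.

For $K'\in\mathcal N$ of positive measure, the variables
$\hat\pi_{K'}(C_j)/(\Lambda\gamma(K'))$ lie in $[0,1]$ and have mean at most
$1/\Lambda$. Chernoff's lower-tail bound gives
\[
 \Pp\Bigl(\frac1E\sum_j\hat\pi_{K'}(C_j)<\E\hat\pi_{K'}(C)-\frac{\gamma(K')}D\Bigr)
 \le\exp\Bigl(-\frac{E}{2\Lambda D^2}\Bigr)
 \le\exp\Bigl(-\frac{S2^{\zeta D}}{2D^2}\Bigr).
\]
With probability $1-o(1)$, none of these events occurs. For $K'\subset K$ as above,
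we have $\hat\pi_K\ge\hat\pi_{K'}$ and
$\E\hat\pi_{K'}\ge\E\hat\pi_K-(1+\Lambda)8^{-D}$. Summing over the leaves and using
Lemma~\ref{lem:path}, we obtain, for all trees at once,
\begin{equation}\label{eq:cover}
 \sum_K\frac1E\sum_j\hat\pi_K(C_j)\ge1-o(1).
\end{equation}

Put $\delta=\varepsilon/8$. Since $n\ge D\log_2E$, Bernstein's inequality shows
that with probability $1-o(1)$ we also have
\begin{equation}\label{eq:orth}
 \bigl|\ip{C_i}{C_j}-n\one\{i=j\}\bigr|\le\delta^3n\qquad\text{for all }i,j.
\end{equation}
Fix a sample that satisfies \eqref{eq:cover} and \eqref{eq:orth}. Let $J$ be
uniform on $\{1,\dots,E\}$, independent of $Z$, and let $X_0=\bar sC_J+sZ$.

\medskip\noindent
\emph{Step 2: short lists miss the center.}
Give each leaf cell $K$ a list $\mathcal L(K)$ of at most $4S/\delta^2$ indices.
By \eqref{eq:cover} and $\hat\pi_K\le\Lambda\gamma(K)$, the probability that $J$
is not on the list of the leaf of $X_0$ is
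\begin{equation}\label{eq:list}
 \sum_K\frac1E\sum_{j\notin\mathcal L(K)}\pi_K(C_j)
 \ge1-o(1)-\frac{4S\Lambda}{\delta^2E}=1-o(1).
\end{equation}

\medskip\noindent
\emph{Step 3: other prototypes do not help.}
Suppose $k\ge1$ indices satisfy $\ip{C_j}u>\delta\sqrt n$ for a unit vector $u$.
Summing these vectors and using \eqref{eq:orth} gives
$k^2\delta^2\le2k+k^2\delta^3$, so $k\le4/\delta^2$. Given the prototypes, let
$\mathcal L(K)$ contain all such indices for the directions $u=y/|y|$ of the
nonzero prototypes $y$ of $K$. With probability $1-o(1)$, the following all hold:
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item $J$ is not on the list of the leaf of $X_0$, by \eqref{eq:list};
\item $\ip Zu\le\delta\sqrt n$ for all of the at most $PS$ directions, since
$PSe^{-\delta^2n/2}=o(1)$;
\item $|X_0|^2\ge(1-\delta)n$, by \eqref{eq:orth} and Gaussian concentration.
\end{itemize}
Now $|X_0-y|^2\ge|X_0|^2-\max(\ip{X_0}{y/|y|},0)^2$ for $y\ne0$. So every
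prototype $y$ of the leaf of $X_0$, including $y=0$, satisfies
\[
 |X_0-y|^2\ge(1-\delta-4\delta^2)n>(1-\varepsilon)(1+\delta)n .
\]

Finally, condition on $\max(|X_0|^2,|Z|^2)\le(1+\delta)n$. This event has
probability $1-o(1)$ and does not depend on the tree. Let $X$ and $c_j$ be $X_0$
and $\bar sC_j$ divided by $\sqrt{(1+\delta)n}$. Then $|X|\le1$ and
$|X-c_J|\le s$, and Steps 2 and 3 give (a) and (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) If $R>P$, then $S>E$ and $\Err_S\le\OPT_E$. Otherwise apply
Theorem~\ref{thm:upper} with $\eta=\varepsilon/(3A(\alpha))$, using that $A$ is
decreasing and $\OPT_E\le1$. Choose $\tau\in(0,1]$ with
$2A(\alpha)C\tau^2\le\varepsilon/3$. Choose $P_0$ so that
$CD^3P^{-c\alpha}\le\varepsilon/3$ for $P\ge P_0$. Then choose $T$ from
\eqref{eq:overflow}.

(ii) Choose $s$ with $A(\alpha)^{-1/2}<s<\min(1,A'^{-1/2})$. Then $\hh(s)>\alpha$
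and $A's^2<1$. Take $\varepsilon$ so small that $\hh(s)>\alpha+\varepsilon$ and
$(1-\varepsilon)^2>A's^2+\varepsilon$. Apply Theorem~\ref{thm:lower} with
$\alpha+\varepsilon$ in place of $\alpha$.
\end{proof}

\end{document}
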